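# Above-Average Variance Sampling for Active Learning of Dynamics: Exact Rates and Consistency on Continuous Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller, Thorpe, and Topcu showed that the predictive variance of a Gaussian process dynamics model vanishes on a finite state-action space if every episode visits a point of above-average variance. Their bound decays like $T^{-1}$ in the number of episodes and grows with the size of the space. We remove the finiteness assumption and determine the exact rates for the RBF kernel on a $D$-dimensional box. With their regularization schedule, the average variance has order $T^{-3}(\log T/\log\log T)^{D}$, which no design can improve. The worst-case maximum variance has order $T^{-3}(\log T/\log\log T)^{3D}$. We then show that their predictive mean, which becomes the prior for the next episode, can nevertheless be inconsistent on the box. Either of two small changes gives uniform convergence at the rate $T^{-1/2}$, up to logarithms.

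## I. Introduction

An active learner of dynamics has limited control over its data, since most samples are dictated by the trajectory. Miller, Thorpe, and Topcu [1] therefore ask for only one informative sample per episode, namely one whose Gaussian process (GP) variance is at least the average over the state-action space. Side information enters through a prior mean, which they replace by the learned model after every episode. For a space of $N_z$ points and $T$ episodes of length $N$, the proof of their main theorem gives a maximum variance of order $N_z^2/(N^2T)$. They infer consistency of the mean, without a rate. The theorem does not cover continuous systems, including those in their experiments.

On continuous domains, the standard guarantees use the maximum information gain $\gamma_n$ of $n$ samples [2], as in the analysis of OpAx [3]. The closest result is due to Takeno et al. [4]. For fixed regularization, they bound the average variance by $O(\gamma_n/n)$ when every sample has above-average variance. Iwazaki and Takeno [5] allow small regularization $\lambda$ and bound the maximum variance by $O(\lambda\gamma_n/n)$, provided every sample maximizes the variance. For the RBF kernel, Janz, Akhavan, and Tsybakov [6] proved that $\gamma_n\asymp\Lambda_n^D\log n$, where
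$$\Lambda_n=\log n/\log\log n .$$
Better estimates of $\gamma_n$ therefore cannot improve these guarantees.

The recursive prior raises a separate question, because it reuses all past data in every episode. On a fixed dataset, this is iterated Tikhonov regularization [7], or kernel boosting [8]. Such reuse differs from Bayesian conditioning (see, e.g., [9]), and the calibration lemma invoked in [1] concerns the ordinary posterior mean.

Our first contribution is a variance bound for general kernels and domains in which an effective dimension replaces the information gain. For the RBF kernel, it removes the factor $\log n$ from the bound of [4], requires only one informative sample per episode, and is optimal. Our second contribution is the exact worst-case order of the maximum variance under the sampling assumption of [1]. Our third is an analysis of the recursive mean. We prove a rate on finite spaces, a counterexample on the box, and rates on the box for two repairs.

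Section II fixes the setting. Section III treats the predictive variance, and Section IV treats the predictive mean.

## II. Preliminaries & Problem Statement

### A. Problem Statement

We observe transitions $y_i=f(z_i)+w_i$ at state-action pairs $z_i\in\mathcal Z$. Episode $\tau$ consists of the samples $(\tau-1)N<i\le\tau N$, and we write $n=NT$. The coordinates of the dynamics share one variance function and can be estimated separately, so we take $f$ to be scalar.

Sampling may be adaptive. For some filtration $(\mathcal F_i)$, the point $z_i$ is $\mathcal F_{i-1}$-measurable, $w_i$ is $\mathcal F_i$-measurable, and $\mathbb E[e^{tw_i}\mid\mathcal F_{i-1}]\le e^{R^2t^2/2}$ for all real $t$. We are given an imperfect model $p_0$ of $f$ and a probability measure $\nu$ on $\mathcal Z$. When $\mathcal Z$ is a finite set or a box, $\nu$ is uniform. We seek guarantees that hold for every planner meeting Assumption 1 below.

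### B. Gaussian Processes

Let $k$ be a measurable kernel with $k(z,z)=1$ and separable RKHS $(\mathcal H,\|\cdot\|)$. Put $\phi_z=k(\cdot,z)$, $S_i=\sum_{j\le i}\phi_{z_j}\otimes\phi_{z_j}$, and $\|g\|_i^2=\sum_{j\le i}g(z_j)^2$. The predictive variance with regularization $\lambda>0$ is
$$\sigma_{i,\lambda}^2(z)=\langle\phi_z,(I+S_i/\lambda)^{-1}\phi_z\rangle=\sup\{g(z)^2:\|g\|^2+\lambda^{-1}\|g\|_i^2\le1\}.\tag{1}$$
It is nonincreasing in $i$ and is at most $\lambda/r$ at a point sampled $r$ times. For $\lambda\le\lambda'$, it satisfies
$$\sigma_{i,\lambda}^2\le\sigma_{i,\lambda'}^2\le(\lambda'/\lambda)\,\sigma_{i,\lambda}^2.\tag{2}$$
Let $v_{i,\lambda}=\int\sigma_{i,\lambda}^2\,d\nu$ and $L_{i,\lambda}=\log\det(I+S_i/\lambda)$. The rank-one determinant formula gives, as in [2],
$$L_{i+1,\lambda}-L_{i,\lambda}=\log\bigl(1+\sigma_{i,\lambda}^2(z_{i+1})/\lambda\bigr).\tag{3}$$

For a probability measure $\omega$, put $\Sigma_\omega=\int\phi_z\otimes\phi_z\,d\omega$. We use the effective dimension
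$$d_\omega(s)=\sup_z\,s\langle\phi_z,(I+s\Sigma_\omega)^{-1}\phi_z\rangle=\sup_{g\ne0}\frac{\|g\|_\infty^2}{\|g\|_{L^2(\omega)}^2+\|g\|^2/s},\tag{4}$$
which is nondecreasing in $s$.

The regularization schedule is $\lambda_i=i^{-\alpha}$ for a fixed $\alpha\ge0$. The choice in [1] is $\alpha=2$. We abbreviate $\sigma_i=\sigma_{i,\lambda_i}$ and $v_i=v_{i,\lambda_i}$, with $\sigma_0\equiv1$. The mean at the end of episode $\tau$ is
$$\mu_\tau=m_\tau+\arg\min_{h\in\mathcal H}\Bigl\{\sum_{i\le\tau N}\bigl(y_i-m_\tau(z_i)-h(z_i)\bigr)^2+\lambda_{\tau N}\|h\|^2\Bigr\}.\tag{5}$$
Here $m_1=p_0$. Given a set $\mathcal R\subset\mathbb N$ of *refresh times*, we let $m_{\tau+1}=\mu_\tau$ if $\tau\in\mathcal R$, and $m_{\tau+1}=m_\tau$ otherwise. The estimator of [1] has $\mathcal R=\mathbb N$.

### C. The RBF Kernel on a Box

The *box setting* is $\mathcal Z=[-1,1]^D$ with $k(z,z')=e^{-\gamma\|z-z'\|_2^2}$. Positive constants $c,C$ may depend on the fixed problem parameters, including $N$, but not on $T$ or the samples.

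Put $E(z)=e^{-\gamma\|z\|_2^2}$. By [10], $\mathcal H$ consists of the functions $g=E\sum_\kappa c_\kappa z^\kappa$ with finite norm
$$\|g\|^2=\sum_{\kappa\in\mathbb N_0^D}c_\kappa^2\,\kappa!\,(2\gamma)^{-|\kappa|}.\tag{6}$$
Let $\mathcal Q_m$ be the polynomials of degree at most $m$ in each variable. Let $\omega_*$ be the Chebyshev measure, the product of the densities $1/(\pi\sqrt{1-x^2})$. Expansion in Chebyshev and Legendre polynomials and Cauchy–Schwarz give the classical Nikolskii inequalities for $p\in\mathcal Q_m$:
$$\|p\|_\infty^2\le(2m+1)^D\|p\|_{L^2(\omega_*)}^2,\qquad\|p\|_\infty^2\le(m+1)^{2D}\|p\|_{L^2(\nu)}^2.\tag{7}$$
As in [6], the relevant degree is of order $\Lambda_T$. Indeed, if $m\sim b\Lambda_T$, then $m^m=T^{b+o(1)}$ and $C^m=T^{o(1)}$.

**Lemma 1.** *In the box setting, the following hold.*

*(a) For $g\in\mathcal H$ and $m\ge1$, some $p\in\mathcal Q_m$ satisfies $\|g-Ep\|_\infty^2\le C^mm^{-m}\|g\|^2$.*

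*(b) For $p\in\mathcal Q_m$ and $m\ge1$, we have $\|Ep\|^2\le C^mm^{Dm}\|p\|_\infty^2$.*

*(c) For fixed $b>0$ and large $T$, we have $d_{\omega_*}(T^b)\le C\Lambda_T^D$ and $d_\nu(T^b)\le C\Lambda_T^{2D}$.*

*(d) For large $i$ and any points $z_1,\dots,z_i$, we have $v_i\ge c\lambda_i\Lambda_i^D/i$.*

*Proof.* For (a), truncate the series at total degree $m$. By Cauchy–Schwarz and (6), the squared remainder is at most $\|g\|^2\sum_{j>m}(2\gamma D)^j/j!$.

For (b), the Chebyshev coefficients of $p$ are at most $2^D\|p\|_\infty$ in absolute value. The absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Now use (6) and $\kappa!\le m^{Dm}$.

For (c), apply (a) with $m=\lceil(b+1)\Lambda_T\rceil$. The squared remainder is at most $T^{-b}\|g\|^2$, and $E$ is bounded above and below. The claim follows from (7) and (4).

For (d), let $m=\lfloor\Lambda_i/(2D)\rfloor$ and $J=(m+1)^D$. Consider the $J$ functions $Et_\kappa$, where $t_\kappa\in\mathcal Q_m$ are the products of Chebyshev polynomials. They are bounded by $1$, and $\|Et_\kappa\|^2\le i$ by (b). Their Gram matrix $A$ for the form $\lambda_i\|\cdot\|^2+\|\cdot\|_i^2$ thus has trace at most $2iJ$.

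Let $V$ be their Gram matrix in $L^2(\nu)$. Since $\nu\le(\pi/2)^D\omega_*$ and $\int t_\kappa^2\,d\nu\ge3^{-D}$, we have $V\preceq CI$ and $\operatorname{tr}V\ge cJ$. Hence $\operatorname{tr}V^{1/2}\ge cJ$. Restricting (1) to the span of these functions and using Cauchy–Schwarz gives
$$v_i\ge\lambda_i\operatorname{tr}(A^{-1}V)\ge\lambda_i\frac{(\operatorname{tr}V^{1/2})^2}{\operatorname{tr}A}\ge\frac{c\lambda_iJ}{i}.\qquad\blacksquare$$

## III. Active Sampling with Above-Average Variance

### A. Variance Guarantee

For finite $\mathcal Z$ and $\theta=1$, the following is Assumption 4 of [1].

**Assumption 1.** There is $\theta\in(0,1]$ such that every episode contains a sample $z_{i+1}$ with $\sigma_i^2(z_{i+1})\ge\theta v_i$.

The usual argument charges the sampled variances to the total information $L_{n,\lambda}$. We instead bound the information that remains to be collected, and show that it is logarithmic in the current average variance. The use of concavity of $\log\det$ comes from optimal design [11], [12]. Write $\log_+=\max(\log,0)$.

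**Lemma 2.** *Let $\omega\ll\nu$ be a probability measure with $H=\int\log_+(d\omega/d\nu)\,d\omega<\infty$, and let $d\ge d_\omega(n/\lambda)$. For any samples and any $0\le i\le n$,*
$$L_{n,\lambda}-L_{i,\lambda}\le d\Bigl(2+H+\log_+\frac{n\,v_{i,\lambda}}{\lambda d}\Bigr).$$

*Proof.* Put $s=n/\lambda$ and $A=I+s\Sigma_\omega$, and fix $t\in(0,1]$. For positive semidefinite trace-class operators $P,Q$, concavity gives
$$\log\det(I+Q)-\log\det(I+P)\le\operatorname{tr}\bigl((I+P)^{-1}Q\bigr).$$
Two applications yield
$$L_{n,\lambda}-\log\det A\le d,\qquad\log\det(I+ts\Sigma_\nu)-L_{i,\lambda}\le ts\,v_{i,\lambda}.\tag{8}$$

It remains to compare $\omega$ with $\nu$. Put $h=t/\max(1,d\omega/d\nu)$ and $\psi_z=\sqrt s\,A^{-1/2}\phi_z$. Then $\|\psi_z\|^2\le d$ and $\int\psi_z\otimes\psi_z\,d\omega\preceq I$. Consider
$$V=A^{-1/2}\Bigl(I+s\!\int h\,\phi_z\otimes\phi_z\,d\omega\Bigr)A^{-1/2}=I-\int(1-h)\,\psi_z\otimes\psi_z\,d\omega.$$
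The eigenvalue of $V$ at a unit eigenvector $e$ is
$$\Bigl(1-\int\langle\psi_z,e\rangle^2d\omega\Bigr)+\int h\,\langle\psi_z,e\rangle^2d\omega.$$
This is an average of $1$ and the values of $h$. By Jensen's inequality, its logarithm is at least $\int\langle\psi_z,e\rangle^2\log h\,d\omega$. Summing over an orthonormal eigenbasis gives
$$\log\det V\ge\int\|\psi_z\|^2\log h\,d\omega\ge-d\bigl(H+\log(1/t)\bigr).$$
Since $h\,d\omega\le t\,d\nu$, it follows that
$$\log\det A-\log\det(I+ts\Sigma_\nu)\le d\bigl(H+\log(1/t)\bigr).$$
Add this to the inequalities in (8), and take $t=\min\{1,d/(sv_{i,\lambda})\}$. $\blacksquare$

The next theorem applies to every sequence of samples and gives partial credit to samples of below-average variance.

**Theorem 1.** *Let $\lambda$, $d$, and $H$ be as in Lemma 2, and put*
$$\theta_i=\min\Bigl\{1,\frac{\sigma_{i,\lambda}^2(z_{i+1})}{v_{i,\lambda}}\Bigr\},\qquad G=\sum_{i=0}^{n-1}\theta_i.$$
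*If $G\ge2L_{n,\lambda}$, then*
$$v_{n,\lambda}\le\frac{4\lambda d}{G}\Bigl(2+H+\log\frac{4n}{G}\Bigr).\tag{9}$$
*Moreover, every $v\ge v_{n,\lambda}$ satisfies*
$$\sup_z\sigma_{n,\lambda}^2(z)\le2v\,d_\nu(1/v).\tag{10}$$

*Proof.* Put $x_i=nv_{i,\lambda}/(\lambda d)$, $x=x_n$, and $r_i=L_{n,\lambda}-L_{i,\lambda}$. If $x\le1$, then (9) holds because $G\le n$. Otherwise $x_i\ge x>1$ for all $i\le n$, and Lemma 2 gives
$$1/x_i\le\varphi(r_i),\qquad\varphi(r)=\min\{1/x,\ e^{2+H-r/d}\}.$$
By (3) and $\log(1+u)\ge u/(1+u)$, we have $\theta_i\le(r_i-r_{i+1})(1+\lambda/v_{i,\lambda})$. Since $\varphi$ is nonincreasing, summation gives
$$G\le L_{n,\lambda}+\frac nd\int_0^\infty\varphi(r)\,dr=L_{n,\lambda}+\frac{n(3+H+\log x)}{x}.$$
Thus $x\le a(3+H+\log x)$ with $a=2n/G$. Using $\log x\le x/(2a)+\log(2a)-1$, we obtain $x\le2a(2+H+\log 2a)$, which is (9).

Any $g$ admissible in (1) has $\|g\|\le1$ and $g^2\le\sigma_{n,\lambda}^2$ everywhere. Hence $\|g\|_{L^2(\nu)}^2\le v$, and (4) with $s=1/v$ gives (10). $\blacksquare$

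**Theorem 2.** *Suppose that Assumption 1 holds. In the box setting, for all large $T$,*
$$c\,\frac{\lambda_n\Lambda_T^D}{T}\le v_n\le C\,\frac{\lambda_n\Lambda_T^D}{T},\qquad\max_z\sigma_n^2(z)\le C\,\frac{\lambda_n\Lambda_T^{3D}}{T}.\tag{11}$$
*If instead $|\mathcal Z|=N_z$ and $T\ge6N_z$, then $\max_z\sigma_n^2(z)\le2^{\alpha+2}N_z^2\lambda_n/(\theta T)$ for any kernel.*

*Proof.* By (2), each of the last $\lfloor T/2\rfloor$ episodes contains a sample with
$$\sigma_{i,\lambda_n}^2(z_{i+1})\ge2^{-\alpha}\theta\,v_{i,\lambda_n}\ge2^{-\alpha}\theta\,v_n.\tag{12}$$
So $G\ge cT$ in Theorem 1 with $\lambda=\lambda_n$.

On the box, take $\omega=\omega_*$. The substitution $x=\cos t$ and the identity $\int_0^\pi\log\sin t\,dt=-\pi\log2$ give $H\le D\log2$. By Lemma 1(c), we may take $d=C\Lambda_T^D$. Lemma 2 with $i=0$ shows that, for each fixed $b>0$,
$$L_{n,\lambda}\le C\Lambda_T^D\log T\quad\text{whenever }\lambda\ge T^{-b}.\tag{13}$$
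Hence $G\ge2L_{n,\lambda_n}$ for large $T$. The upper bounds in (11) follow from (9), (10), and Lemma 1(c). The lower bound is Lemma 1(d).

On a finite space, a point satisfying (12) has been sampled at most $2^\alpha\lambda_n/(\theta v_n)$ times before. Therefore
$$\lfloor T/2\rfloor\le N_z\bigl(1+2^\alpha\lambda_n/(\theta v_n)\bigr).$$
Now use $\lfloor T/2\rfloor-N_z\ge T/4$ and $\max_z\sigma_n^2(z)\le N_zv_n$. $\blacksquare$

In the setting of [1], the last bound is $16N_z^2/(N^2T^3)$. On the box, Lemma 1(d) shows that no design achieves a smaller order of average variance.

### B. Sharpness of the Maximum Variance Bound

The factor $\Lambda_T^{2D}$ between the two rates in (11) is necessary, because a planner can satisfy Assumption 1 while neglecting the corner $\mathbf 1=(1,\dots,1)$. In our constructions, the first sample of each episode is called its *lead sample*, and the others are *free samples*.

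**Theorem 3.** *In the box setting with $N\ge2$, for every large $T$ there is a sequence satisfying Assumption 1 with $\theta=1$ for which $\sigma_n^2(\mathbf 1)\ge c\lambda_n\Lambda_T^{3D}/T$.*

*Proof.* **Localization.** Let $m=\lceil(\alpha+3)\Lambda_T\rceil$. For $\xi$ in the torus $(\mathbb R/4m\mathbb Z)^D$, put $z(\xi)=(\cos(\pi\xi_j/2m))_{j\le D}$. Let $|\xi|$ be the sup-distance to $0$ on the torus, and let $a$ range over its integer points.

We use a standard smoothed de la Vallée Poussin kernel. Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and set
$$\Phi(t)=\frac1{4m}\sum_{l\in\mathbb Z}\chi(l/m)e^{\pi\mathrm i\,lt/(2m)}.$$
Discrete Fourier orthogonality gives $p(z(\xi))=\sum_ap(z(a))\prod_j\Phi(\xi_j-a_j)$ for $p\in\mathcal Q_m$. Poisson summation gives $|\Phi(t)|\le C_r(1+|t|)^{-r}$ for $|t|\le2m$ and every $r$. By Cauchy–Schwarz and Lemma 1(a), every $g$ with $\|g\|\le1$ satisfies
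$$g(z(\xi))^2\le C\sum_a(1+|\xi-a|)^{-3D-2}g(z(a))^2+CT^{-\alpha-2}.\tag{14}$$

**Free samples.** Let $\eta,\epsilon\le1/4$ be reciprocals of integers. Until they are fixed below, constants do not depend on them. Form a list that contains, for each $a$, $b_a$ copies of $z(a)$, where
$$b_a=\begin{cases}\eta^{-D}m^{2D},&|a-m\mathbf 1|\le2\eta m,\\ \min\{m^{2D},\ \epsilon^{-1}(1+|a|)^{2D+1}\},&\text{otherwise.}\end{cases}$$
For large $m$, its length lies between $m^{3D}$ and $Cm^{3D}$. The free samples cycle through this list.

**Lead samples.** In episodes $\tau\le\sqrt T$ and $\tau>T$, choose a maximizer of the variance. Now let $\sqrt T<\tau\le T$, $i=(\tau-1)N$, and $u=\lambda_im^D/\tau$. At least $c\tau m^{-3D}$ cycles are complete, so (1) and (14) give
$$\sigma_i^2(z(\xi))\le Cu\sum_a(1+|\xi-a|)^{-3D-2}\,\frac{m^{2D}}{b_a}+o(u).\tag{15}$$
Also $v_i\ge cu$, by Lemma 1(d). Define the disjoint sets
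$$W=\{z(\xi):|\xi-m\mathbf 1|\le\eta m\},\qquad U=\{z(\xi):|\xi|\le\epsilon m\}.$$
They satisfy $\nu(W)\ge\eta^D$ and $\nu(U)\le C\epsilon$.

On $W$, the sum in (15) is at most $C\eta^D+Cm^{2D}(\eta m)^{-2D-2}$. Fix $\eta$ so small that $\sigma_i^2\le v_i/2$ on $W$ for large $T$.

For every $a$, we have $m^{2D}/b_a\le1+\epsilon m^{2D}(1+|a|)^{-2D-1}$. Together with $1+|\xi|\le(1+|a|)(1+|\xi-a|)$, this turns (15) into
$$\sigma_i^2(z(\xi))\le Cu\bigl(1+\epsilon m^{2D}(1+|\xi|)^{-2D-1}\bigr).$$
In the coordinates $\xi\in[0,2m]^D$, the density of $\nu$ is at most $Cm^{-2D}|\xi|^D$. Hence $\int_U\sigma_i^2\,d\nu\le C\epsilon u$. Fix $\epsilon$ so that this is less than $\nu(W)v_i/2$.

If $\sigma_i^2<v_i$ held everywhere outside $U$, we would obtain the contradiction
$$v_i\le\int_U\sigma_i^2\,d\nu+\tfrac12\nu(W)v_i+(1-\nu(W))v_i<v_i.$$
So we may choose a lead sample outside $U$ with variance at least $v_i$.

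**The corner.** Let $h=\lfloor\Lambda_T/(8D^2)\rfloor$, and define a polynomial $p$ by
$$p(z(\xi))=\prod_{j\le D}\left(\frac{\sin(h\pi\xi_j/4m)}{h\sin(\pi\xi_j/4m)}\right)^{4D}.$$
Its degree in each variable is at most $2Dh$, and $p(\mathbf 1)=\|p\|_\infty=1$. Since $h\asymp m$, we have $p(z(\xi))^2\le C(1+|\xi|)^{-8D}$. Lemma 1(b) gives $\|Ep\|^2\le\sqrt T$.

Now $b_a\le C(1+|a|)^{2D+1}$ for every $a$, so each cycle contributes at most $C$ to $\|Ep\|_n^2$. Adding the contributions of the early lead samples, the later lead samples, and the free samples gives
$$\|Ep\|_n^2\le\sqrt T+CTm^{-8D}+CTm^{-3D}\le CTm^{-3D}.$$
Testing (1) with a multiple of $Ep$ completes the proof. $\blacksquare$

## IV. Learning with a Recursively Updated Prior

### A. Consistency Guarantee

Only the error of the side information needs to be regular.

**Assumption 2.** $f-p_0\in\mathcal H$ and $\|f-p_0\|\le B$.

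We use the following self-normalized inequality.

**Lemma 3** ([13], [14])**.** *Fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $i$ and all $g\in\mathcal H$,*
$$\Bigl(\sum_{l\le i}w_lg(z_l)\Bigr)^2\le R^2\bigl(L_{i,\rho}+2\log(1/\delta)\bigr)\bigl(\|g\|_i^2+\rho\|g\|^2\bigr).$$

Let $K_T=1+|\mathcal R\cap[1,T)|$ be the number of fits that enter $\mu_T$. We calibrate the recursive mean by combining Lemma 3 with the standard energy inequality for proximal steps.

**Lemma 4.** *Suppose that Assumption 2 holds. Fix $T$, put $\rho=\lambda_n/(2T)$, and let $\beta^2\ge R^2(L_{n,\rho}+2\log(1/\delta))$. On the event of Lemma 3, for all $z$,*
$$|\mu_T(z)-f(z)|^2\le2\bigl(B^2+K_T\beta^2/\lambda_n\bigr)\sigma_n^2(z).$$

*Proof.* Let $\tau_1<\dots<\tau_K=T$ be the refresh times before $T$, followed by $T$. Put $e_0=p_0-f$ and $e_j=\mu_{\tau_j}-f$. With $i=\tau_jN$, the first-order condition for (5) is
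$$\lambda_i(e_j-e_{j-1})=\sum_{l\le i}\bigl(w_l-e_j(z_l)\bigr)\phi_{z_l}.\tag{16}$$
Taking the inner product with $2e_j$ gives
$$\lambda_i\bigl(\|e_j\|^2-\|e_{j-1}\|^2\bigr)\le2\sum_{l\le i}w_le_j(z_l)-2\|e_j\|_i^2.\tag{17}$$
By Lemma 3, the first term on the right is at most $\beta^2+\|e_j\|_i^2+\rho\|e_j\|^2$. Thus
$$\|e_j\|_i^2+(\lambda_i-\rho)\|e_j\|^2\le\lambda_i\|e_{j-1}\|^2+\beta^2.\tag{18}$$
Set $\mathcal E_j=\|e_j\|^2+\|e_j\|_i^2/\lambda_i$. Then
$$\bigl(1-\tfrac1{2T}\bigr)\mathcal E_j\le\|e_{j-1}\|^2+\beta^2/\lambda_n.\tag{19}$$
Since $(1-\frac1{2T})^T\ge\frac12$, iteration gives
$$\mathcal E_j\le2(B^2+K_T\beta^2/\lambda_n)\quad\text{for all }j\le K.\tag{20}$$
Finally, $e_K(z)^2\le\mathcal E_K\sigma_n^2(z)$ by (1). $\blacksquare$

**Theorem 4.** *Suppose that Assumption 2 holds. The following bounds hold almost surely as $T\to\infty$.*

*(a) If $\mathcal Z$ is finite and Assumption 1 holds, then $\|\mu_T-f\|_\infty^2=O(T^{-1}\log T)$ for any $\mathcal R$.*

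*(b) In the box setting, Assumption 1 implies*
$$\|\mu_T-f\|_\infty^2=O\bigl(K_T\,T^{-1}\Lambda_T^{4D}\log T\bigr).$$

*(c) In the box setting, let $\mathcal R=\mathbb N$. Suppose that Assumption 1 holds for the variances computed with regularization $i^{-\alpha-1}$, while the mean (5) still uses $i^{-\alpha}$. Then*
$$\|\mu_T-f\|_\infty^2=O\bigl(T^{-1}\Lambda_T^{7D}\log T\bigr).$$

*Proof.* Take $\delta=T^{-2}$ in Lemma 4. By Borel–Cantelli, almost surely its event occurs for all large $T$. We may take $\beta^2=C\log T$ on a finite space, and $\beta^2=C\Lambda_T^D\log T$ on the box by (13). In both cases we may assume $\beta\ge B$. Part (b) now follows from Theorem 2.

For (a), Lemma 4 and Theorem 2 first give $\|\mu_T-f\|_\infty^2=O(\log T)$. Since $\mathcal H$ is finite-dimensional, it follows that $\|m_T-f\|^2=O(\log T)$. A single application of (19) then gives $\mathcal E_K=O(\lambda_n^{-1}\log T)$. Multiplying by $\max_z\sigma_n^2(z)$ proves (a).

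For (c), write $e_\tau=\mu_\tau-f$ and $Y_\tau=\|e_\tau\|_{\tau N}^2+\rho\|e_\tau\|^2$. For $T/2\le\tau\le T$, we have $\rho\asymp(\tau N)^{-\alpha-1}$. Theorem 2 with exponent $\alpha+1$, together with (1) and (2), therefore gives
$$\|e_\tau\|_\infty^2\le QY_\tau,\qquad Q=C\Lambda_T^{3D}/T.\tag{21}$$
By (20), $\rho\|e_\tau\|^2\le2\beta^2$ for all $\tau\le T$. So (18) yields
$$Y_\tau\le\lambda_{\tau N}\bigl(\|e_{\tau-1}\|^2-\|e_\tau\|^2\bigr)+5\beta^2.$$
Divide by $\lambda_{\tau N}$, sum over $\tau\le T$, and retain the terms with $\tau\ge T/2$. This gives
$$\sum_{T/2\le\tau\le T}Y_\tau\le CT\beta^2.\tag{22}$$
In particular, $Y_s\le C\beta^2$ for some $s\in[T/2,T]$.

To pass from $s$ to $T$, put $\Delta_\tau=\sum_{i\le\tau N}\bigl(e_\tau(z_i)^2-2w_ie_\tau(z_i)\bigr)$. Lemma 3 gives
$$|\Delta_\tau-Y_\tau|\le2\beta^2+2\beta\sqrt{Y_\tau}\le Y_\tau/2+4\beta^2.\tag{23}$$
For $i$ in episode $\tau$, put $u_i=e_{\tau-1}(z_i)$, which is $\mathcal F_{i-1}$-measurable. Comparing the minimizer in (5) with $h=0$ in each episode shows that
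$$\Delta_T\le\Delta_s+\sum_{sN<i\le n}(u_i^2-2w_iu_i).$$
For each fixed $s$, the exponential of $\sum_{sN<i\le n}(-2w_iu_i-u_i^2)/(2R^2)$ has expectation at most $1$. Apply Markov's inequality at level $T^3$, a union bound over $s\le T$, and Borel–Cantelli. Almost surely, for all large $T$,
$$\Delta_T\le\Delta_s+2\sum_{sN<i\le n}u_i^2+6R^2\log T.$$
By (21) and (22), the sum is at most $CQT\beta^2$. Then (23) gives $Y_T\le C(1+QT)\beta^2$, and (21) proves (c). $\blacksquare$

Part (a) establishes the consistency asserted in [1] for the recursive mean itself, with a rate. Parts (b) and (c) give two ways to extend it to the box. One may refresh the prior only at episodes $1,2,4,\dots$, so that $K_T=O(\log T)$. Alternatively, one may keep the mean of [1] unchanged and explore using variances regularized by $i^{-3}$.

### B. Failure of Consistency Without a Repair

When $K_T=T$, the bound in Theorem 4(b) misses consistency by logarithmic factors. We now show that consistency can in fact fail. The construction samples a Gauss quadrature grid, using the orthogonality of its Lagrange polynomials as in Erdős and Turán [15]. The classical facts about orthogonal polynomials used below are in [16].

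**Lemma 5.** *In the box setting, for every large odd $M$ there exist:*

- *a set $X\subset(-1,1)^D$ of $M^D$ points containing $0$;*
- *a probability vector $q$ on $X$ with $q_a\ge cM^{-2D}$;*
- *a number $\varepsilon>0$ with $\log\varepsilon^{-2}\sim M\log M$;*
- *a function $g\in\mathcal H$ with $g(\mathbf 1)=1$ and $g|_X=0$.*

*They have the following properties, with $C_1$ independent of $M$.*

*(a) For any data, if $W\subset X$ satisfies $\sigma_i^2\le v_i/2$ on $W$ and $q(W)^2v_i>C_1\varepsilon^2$, then $\sigma_i^2(a)\ge v_i$ for some $a\in X$.*

*(b) For each finite $O\subset(-1,1)^D$, there are infinitely many odd $M$ for which $\|g\|^2\le C\varepsilon^{-2}M^{-1/2}$ and $\max_O|g|\le CM^{-1/4}$.*

*Proof.* First let $D=1$. Let $\pi_M$ and $p_M$ be the monic and orthonormal polynomials of degree $M$ for the measure $E^2d\nu$. Their zeros $x_1,\dots,x_M$ lie in $(-1,1)$, are symmetric, and include $0$. Let $X$ be this set, and put
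$$\varepsilon^2=\frac{(2\gamma)^M}{M!}\int\pi_M^2E^2\,d\nu.$$
Monic orthogonal polynomials have minimal norm, so comparison with the Legendre weight shows that the integral has order $4^{-M}$. Thus $\log\varepsilon^{-2}\sim M\log M$.

For $a\in X$, let $\ell_a$ be the Lagrange polynomial of $a$ multiplied by $E/E(a)$. By Gauss quadrature, the $\ell_a$ are orthogonal in $L^2(\nu)$, and $\sum_a\|\ell_a\|_{L^2(\nu)}^2$ is the Gauss rule for $E^2d\nu$ applied to $E^{-2}=e^{2\gamma x^2}$. The even derivatives of this function are nonnegative, so the rule is at most the exact integral, which is $1$. Let $q_a$ be proportional to $\|\ell_a\|_{L^2(\nu)}^2$. Then $q_a\ge\|\ell_a\|_{L^2(\nu)}^2\ge cM^{-2}$ by (7).

Put $r(x)=\phi_x-\sum_a\ell_a(x)\phi_a$. The interpolation remainder of $x^{M+j}$ is $\pi_M(x)h_j$, where $h_j$ is the complete homogeneous symmetric polynomial of degree $j$ in $x,x_1,\dots,x_M$. By (6),
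$$\|r(x)\|^2=E(x)^2\pi_M(x)^2\sum_{j\ge0}\frac{(2\gamma)^{M+j}}{(M+j)!}h_j^2.$$
The generating function
$$\sum_jh_jt^j=(1-xt)^{-1}\prod_{x_l>0}(1-x_l^2t^2)^{-1}$$
is bounded on $|t|^2\le4\gamma/M$, uniformly for large $M$. Cauchy's estimate gives $h_j^2\le C(M/4\gamma)^j$. Since $(M+j)!\ge M!\,M^j$, we obtain $\int\|r\|^2d\nu\le C\varepsilon^2$.

For general $D$, take products of the nodes, weights, and functions $\ell_a$, and keep $\varepsilon$. The feature $\phi_z$ is a tensor product of unit vectors. Hence $\phi_z-\sum_a\ell_a(z)\phi_a$ has norm at most $(1+C\varepsilon)^D-1\le C\varepsilon$ in $L^2(\nu;\mathcal H)$. Applying the contraction $(I+S_i/\lambda_i)^{-1/2}$ and using orthogonality gives
$$\sqrt{v_i}\le\Bigl(\sum_{a\in X}q_a\sigma_i^2(a)\Bigr)^{1/2}+C\varepsilon.$$
If every node had variance below $v_i$, the sum would be at most $(1-q(W)/2)v_i$. This would force $q(W)\sqrt{v_i}\le4C\varepsilon$, which proves (a).

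For (b), let $g(z)=E(z)\pi_M(z^{(1)})/(E(\mathbf 1)\pi_M(1))$, where $z^{(1)}$ is the first coordinate. Write $M=2M'+1$. The coefficient of $x^{M-2j}$ in $\pi_M$ has absolute value at most $\binom{M'}j$, and $\binom{M'}j^2(M-2j)!\le M!/(j!)^2$. So (6) gives
$$\|g\|^2\le\frac{C\,M!}{(2\gamma)^M\pi_M(1)^2}=\frac{C}{\varepsilon^2p_M(1)^2}.$$
It therefore suffices to show that, for infinitely many odd $M$,
$$p_M(1)^2\ge\sqrt M\Bigl(1+\sum_{z\in O}p_M(z^{(1)})^2\Bigr).\tag{24}$$

The sum of squares of an orthonormal basis at a point equals the largest squared value there of a unit-norm element of its span. We apply this to all polynomials, and to the odd polynomials, of degree below $J$. The Legendre polynomials satisfy $P_j(1)=1$ and $(2j+1)P_j(x)^2\le C_x$ for $|x|<1$. Comparison with the Legendre weight thus gives
$$\sum_{j<J,\ j\text{ odd}}p_j(1)^2\ge cJ^2,\qquad\sum_{1\le j<J}p_j(x)^2\le C_xJ\quad(|x|<1).$$
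If (24) failed for all large odd $M$, the first sum would be $O(J^{3/2})$, a contradiction. $\blacksquare$

**Theorem 5.** *In the box setting, let $N\ge2$, $\mathcal R=\mathbb N$, and $p_0=f$. Let the $w_i$ be independent $\mathcal N(0,R^2)$ variables with $R>0$. There is a deterministic sequence satisfying Assumption 1 with $\theta=1$ for which, almost surely,*
$$\limsup_{T\to\infty}\|\mu_T-f\|_\infty\ge|w_1|>0.$$

*Proof.* **The sequence.** Take $z_1=\mathbf 1$, which is allowed because $\sigma_0\equiv1$. In all odd episodes, place the free samples at $0$. At the start of episode $\tau\ge2$, with $i=(\tau-1)N$, we then have $\sigma_i^2(0)\le2N\lambda_i/i$. By Lemma 1(d), there is $T_0$ such that
$$\sigma_i^2(0)\le v_i/2\quad\text{and}\quad v_i\ge i^{-1-\alpha}\quad\text{whenever }\tau>T_0.\tag{25}$$
Up to episode $T_0$, place all free samples at $0$. Choose the lead samples after $z_1$ to be interior points with variance at least the average. Such points exist because the interior has full measure.

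We continue in stages. Suppose that $n'=NT_{j-1}$ samples have been chosen, all interior except $z_1$. Choose a large $M$ from Lemma 5(b) for $O=\{z_2,\dots,z_{n'}\}$, and set
$$T=T_j=\bigl\lfloor(M^{D-1/4}\varepsilon^{-2})^{1/(1+\alpha)}\bigr\rfloor.$$
Then $\Lambda_T\asymp M$. For a small constant $\eta$, let $W$ consist of the $\lceil\eta M^D\rceil$ nodes of largest weight, so that $q(W)\ge\eta$. In the even episodes of $(T_{j-1},T]$, the free samples cycle through $W$.

Every lead sample of this stage can be chosen in $X$ with variance at least the average. For $\tau\le\sqrt T$, apply Lemma 5(a) to the set $\{0\}$. This is possible by (25), since
$$q_0^2v_i\ge cM^{-4D}T^{-(1+\alpha)/2}>C_1\varepsilon^2.$$
For $\sqrt T<\tau\le T$ and large $M$, each node of $W$ has been sampled at least $\tau/(4\eta M^D)$ times. Lemma 1(d) gives $v_i\ge c\lambda_iM^D/\tau$. Hence $\sigma_i^2\le v_i/2$ on $W$ if $\eta$ is small enough. Moreover,
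$$q(W)^2v_i\ge cM^DT^{-1-\alpha}\ge cM^{1/4}\varepsilon^2,$$
so Lemma 5(a) applies again.

**The error.** Put $e_\tau=\mu_\tau-f$, so that $e_0=0$. In (17), group the observations by location and maximize over the value of $e_\tau$ at each location. A location with $r$ observations and noise sum $\zeta$ contributes at most $\zeta^2/(2r)$, whose expectation is $R^2/2$. Up to episode $T$, there are at most $n'+M^D\le2M^D$ locations. Summing over episodes gives
$$\mathbb E\|e_\tau\|^2\le CT^{1+\alpha}M^D\qquad(\tau\le T).$$
By Lemma 5(b) and the choice of $T$, we also have $\|g\|^2\le CT^{1+\alpha}M^{-D-1/4}$.

Let $T'=\lfloor T/2\rfloor\ge T_{j-1}$ and $A=\sum_{T'<\tau\le T}\lambda_{\tau N}^{-1}\ge cT^{1+\alpha}$. Define the weighted average
$$\bar e=A^{-1}\sum_{T'<\tau\le T}\lambda_{\tau N}^{-1}e_\tau.$$
Take the inner product of (16) with $g$, divide by the regularization, and sum over these episodes. Since $g$ vanishes on $X$, only the old observations remain:
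$$\sum_{i\le n'}g(z_i)\bigl(w_i-\bar e(z_i)\bigr)=A^{-1}\langle e_T-e_{T'},g\rangle.$$
The right side has expected absolute value at most $CM^{-1/8}$. On the left, $g(z_1)=1$ and $\sum_{2\le i\le n'}|g(z_i)|\le Cn'M^{-1/4}$.

The number $n'$ is fixed before $M$ is chosen. Taking $M$ large enough therefore gives
$$|w_1|\le(1+2^{-j})\max_{T'<\tau\le T_j}\|e_\tau\|_\infty+Z_j,$$
where $Z_j\ge0$ and $\mathbb EZ_j\le2^{-j}$. Hence $Z_j\to0$ almost surely, and the claim follows. $\blacksquare$

Along this sequence, the variance obeys (11) and the side information is exact. Even so, the estimator returns infinitely often to fitting the noise in its first observation.

## V. Conclusion

One above-average sample per episode suffices for the optimal order of average variance for the RBF kernel on a box. The worst-case maximum variance is larger by a factor of exact order $\Lambda_T^{2D}$. These variance rates do not ensure consistency when the prior is refreshed after every episode. Less frequent refreshes, or a smaller regularization in the exploration criterion, restore uniform convergence at the rate $T^{-1/2}$ up to logarithms.

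Like the theorem of [1], these results concern the consequences of the sampling assumption. We do not claim that a particular planner produces the sequences in Theorems 3 and 5, or that the logarithmic factors in Theorem 4 are optimal.

## References

[1] K. S. Miller, A. J. Thorpe, and U. Topcu, "Active learning of dynamics using prior domain knowledge in the sampling process," arXiv:2403.17233, 2024.

[2] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] B. Sukhija et al., "Optimistic active exploration of dynamical systems," *NeurIPS*, 2023.

[4] S. Takeno et al., "Distributionally robust active learning for Gaussian process regression," arXiv:2502.16870, 2025.

[5] S. Iwazaki and S. Takeno, "Improved regret analysis in Gaussian process bandits: Optimality for noiseless reward, RKHS norm, and non-stationary variance," arXiv:2502.06363, 2025.

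[6] D. Janz, A. Akhavan, and A. B. Tsybakov, "Maximum effective dimension and information gain," arXiv:2608.24450, 2026.

[7] M. Hanke and C. W. Groetsch, "Nonstationary iterated Tikhonov regularization," *J. Optim. Theory Appl.*, vol. 98, 1998.

[8] A. Y. Aravkin, G. Bottegal, and G. Pillonetto, "Boosting as a kernel-based method," arXiv:1608.02485, 2016.

[9] S. Ravela et al., "Ensemble-conditional Gaussian processes (Ens-CGP): Representation, geometry, and inference," arXiv:2602.13871, 2026.

[10] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[11] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[12] H. P. Wynn, "The sequential generation of D-optimum experimental designs," *Ann. Math. Statist.*, vol. 41, 1970.

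[13] Y. Abbasi-Yadkori, *Online Learning for Linearly Parametrized Control Problems*, Ph.D. thesis, University of Alberta, 2013.

[14] J. Whitehouse, Z. S. Wu, and A. Ramdas, "On the sublinear regret of GP-UCB," *NeurIPS*, 2023.

[15] P. Erdős and P. Turán, "On interpolation I," *Ann. of Math.*, vol. 38, 1937.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
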